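# Maximum Entropy and Minimum Description Length When the Maximizer Is Not Unique

Claude

*Autonomous unpublished manuscript*

*Abstract*—Feder showed that the i.i.d. code giving the Minimum Description Length (MDL) for all sequences whose histograms lie in a given set tends to the Maximum Entropy (ME) distribution of that set, provided this distribution is unique. We remove the uniqueness assumption for finite alphabets and closed constraint sets that, near the maximizers, are piecewise analytic and contain balls of proportional size at all small scales. The maximizers may be degenerate, lie at corners, or form a continuum. The MDL distribution tends to an ME distribution if and only if exactly one maximizer is dominant in the sense of volume. In general it is asymptotically a mixture of the dominant maximizers. The mixture is determined by finitely many phases, linear in the sample length, outside a null set of phases. For smooth boundaries we obtain it for all sample lengths.

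## I. INTRODUCTION

### A. Maximum Entropy and Minimum Description Length

Let $\Delta$ be the simplex of distributions on $\{1,\dots,m\}$, $m\ge2$. Suppose all we know about a sample of length $N$ is that its histogram belongs to a nonempty closed set $F\subset\Delta$. Two rules turn this information into a probability assignment.

*Maximum Entropy:* Choose a point of $F$ at which $H(f)=-\sum f_i\log f_i$ is largest (logarithms are natural). We write $H^*$ for the maximum and $M$ for the set of maximizers.

*Minimum Description Length:* Let $\mathcal X_N$ be the set of sequences $x$ of length $N$ whose histogram $f(x)$ lies in $F$. Choose the $p$ that minimizes the total code length $-N\sum_{x\in\mathcal X_N}\sum_i f_i(x)\log p_i$. This is Feder's adaptation [1] of Rissanen's criterion [2]. Its solution is

$$\hat p_N=\int f\,d\nu_N(f),\tag{1}$$

where $\nu_N$ is the law of the histogram of a uniformly chosen member of $\mathcal X_N$.

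Feder's theorem states that $\hat p_N\to p$ when $M=\{p\}$. Some condition on $F$ is implicit here, since an isolated irrational point is never a histogram. The result is closely related to the conditional limit theorems of van Campenhout and Cover [3] and Csiszár [4]. These were sharpened by Dembo and Zeitouni [5] and Grünwald [6], again with a unique maximizer.

### B. Several Maximizers

Feder's argument keeps only the exponential order of the multinomial coefficients, so it cannot tell maximizers apart. Grendar [7] asserted, with a sketch of proof, that finitely many maximizers that are not isolated in $F$ receive equal weights. We will see that this is false, and that the weights need not converge.

The polynomial factors that decide the matter are known in several cases. Bahadur and Rao [8] found them for a half-space, including their oscillation in the lattice case. Iltis [9] and Barbe and Broniatowski [10] give multidimensional formulas under regularity conditions on the boundary or on the distribution. For Laplace *integrals* with arbitrary analytic degeneracies there is a general theory; see Watanabe [11] and Lin [12].

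The mean (1), however, is a lattice sum. Unless $F$ contains the uniform distribution, the region carrying this sum is only a bounded number of lattice spacings thick. The error term in Davenport's counting principle, and in its extension by Barroero and Widmer [13], is then as large as the main term.

Our main result describes this sum for piecewise analytic sets satisfying a thickness condition, with no assumption of uniqueness, convexity or nondegeneracy. The proof shows that sum and integral can differ, to leading order, only near finitely many affine subspaces with rational directions. It uses the classical method of smoothing and Poisson summation, together with o-minimal geometry. Affine subspaces and their rational hulls play a similar role in the work of Peterzil and Starchenko [14] on closures of definable sets in tori.

## II. MINIMUM DESCRIPTION LENGTH AS A CHOICE AMONG ENTROPY MAXIMIZERS

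An example shows what has to be explained. Take $m=3$ and

$$F=\{f_1\ge\tfrac12\}\cup\{f_2\ge\tfrac12+\chi(f_1-f_3)\},\tag{2}$$

with $\chi(t)=|t|$ or $\chi(t)=2t^2$. In both cases the maximizers are $p=(\frac12,\frac14,\frac14)$ and $p'=(\frac14,\frac12,\frac14)$. Consider the points of $F$ with entropy at least $H^*-\delta$. For $\chi(t)=|t|$ they fill an area of order $\delta^{3/2}$ near $p$ and of order $\delta^2$ near $p'$, and we will find that $\hat p_N\to p$. For $\chi(t)=2t^2$ the two areas have the same order, and $\hat p_N$ will have different limits for even and odd $N$.

Put $d=m-1$ and identify a distribution with its first $d$ coordinates. The histograms are then the points of $\Delta\cap N^{-1}\mathbb Z^d$. We write $E^r$ for the set of points at distance at most $r$ from $E$. Call $F$ *regular* if it satisfies the following conditions.

**(A1)** Each point of $M$ has a neighborhood in which $F$ is a finite union of sets, each defined by finitely many real analytic inequalities.

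**(A2)** There are $c_0,r_0>0$ such that, for $f\in F\cap M^{r_0}$ and $0<r\le r_0$, the set $F\cap\{f\}^r$ contains a ball of radius $c_0r$.

For example, every finite union of $d$-dimensional convex polytopes in $\Delta$ is regular, as are both sets (2). Define

$$\varphi=H^*-H,\qquad B_\delta=\{f\in F:\varphi(f)\le\delta\},$$

$$a(f)=(f_1\cdots f_m)^{-1/2},\qquad V(\delta)=\int_{B_\delta}a(f)\,df.$$

Let $\pi_\delta$ have density $a/V(\delta)$ on $B_\delta$. This is Jeffreys' prior conditioned on $B_\delta$.

A point $p\in M$ is *dominant* if $\liminf_{\delta\to0}\operatorname{vol}(B_\delta\cap U)/\operatorname{vol}(B_\delta)>0$ for every neighborhood $U$ of $p$. A hyperplane $L=\{\xi\cdot f=t\}$, with $\xi\in\mathbb Z^d\setminus\{0\}$ and $t$ real, is *resonant* if $\limsup_{\delta\to0}\pi_\delta(L^{r\delta})>0$ for some $r$.

**Theorem 1:** *Let $F$ be regular. As $\delta\to0$, $\pi_\delta$ converges weakly to a probability measure $\mu$ whose support is the set of dominant maximizers. Moreover:*

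*(a) There is a constant $C$ such that every weak limit point $\omega$ of $\nu_N$ satisfies $C^{-1}\mu\le\omega\le C\mu$. If $p$ is the only dominant maximizer, then $\hat p_N\to p$. If there is more than one, then $\liminf H(\hat p_N)>H^*$.*

*(b) There are finitely many resonant hyperplanes $\{\xi_j\cdot f=\theta_j\}$, $1\le j\le s$, possibly none, with the following property. Let $G$ be the closure of $\{N\theta:N\ge1\}$ in $\mathbb R^s/\mathbb Z^s$. On a set $G_0\subset G$ of full Haar measure there are probability measures $\omega_g$ and numbers $W(g)>0$, continuous in $g$, such that*

$$\nu_N\to\omega_g,\qquad \hat p_N\to\int f\,d\omega_g,\qquad |\mathcal X_N|\sim W(g)\Big(\frac N{2\pi}\Big)^{d/2}V(1/N)\,e^{NH^*}$$

*along every sequence $N\to\infty$ with $N\theta\to g\in G_0$.*

*(c) If no hyperplane is resonant, then, as $N\to\infty$ through all integers,*

$$\nu_N\to\mu,\qquad \hat p_N\to\int f\,d\mu,\qquad|\mathcal X_N|\sim\Big(\frac N{2\pi}\Big)^{d/2}\int_Fa\,e^{NH}\,df.$$

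When $\theta$ is rational, $G_0=G$ is finite, so $\hat p_N$ is asymptotically periodic. For any $\theta$ the sequence $N\theta$ is equidistributed in $G$. Hence the empirical distribution of the first $n$ terms of $(\hat p_N)$ converges to the image of Haar measure under $g\mapsto\int f\,d\omega_g$.

*Proof:* "Subanalytic" will mean definable in the structure $\mathbb R_{\rm an}$. This class contains semialgebraic sets, compact semianalytic sets, and analytic functions restricted to compact semianalytic subsets of their domains. "Definable" refers to the larger o-minimal structure $\mathbb R_{\rm an,exp}$. Both classes are closed under first-order constructions, such as taking neighborhoods, suprema and limits. We use three known facts.

- **(F1)** [15], [16] A countable definable set is finite. A definable function of one variable is continuous and monotone on each piece of a finite partition into intervals and points, and the number of pieces is bounded in a definable family. A definable function on a cube is continuous outside a closed null set. A definable family of nonempty sets has a definable choice function.
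- **(F2)** [17], [18] If $w(\alpha,x)$ is subanalytic and integrable in $x$ for each $\alpha$, then $\int w(\alpha,x)\,dx$ is a finite sum of products of subanalytic functions of $\alpha$ and logarithms of positive subanalytic functions. In particular it is definable. By Puiseux expansion, a positive function of this kind of one variable $\delta$ is asymptotic to $C\delta^\lambda(\log1/\delta)^\kappa$ as $\delta\to0$, with $\kappa\ge0$.
- **(F3)** [19] For a subanalytic family of sets $A\subset\mathbb R^k$ there is a $C$ such that $(\partial A)^\eta$ meets every unit cube in volume at most $C\eta$, for $0<\eta<1$.

Constants $c,C>0$ may change from line to line.

*Step 1: Comparison with an integral.* The set $M$ lies in the interior of $\Delta$. Indeed, suppose $p\in M$ had a zero coordinate. By (A2) there is a $q\in F$ within distance $r$ of $p$ with all coordinates at least $c_0r$. Then $H(q)-H(p)\ge c_0r\log(1/r)-O(r)>0$ for small $r$, which is impossible.

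Fix $\delta_0<1/2$ so small that $B_{\delta_0}$ is a compact semianalytic subset of $M^{r_0}$ in the interior of $\Delta$. The functions $\varphi$ and $\log a$ are analytic and Lipschitz near $B_{\delta_0}$. By (A2), $V$ is positive. By (F2) there is a $\lambda\ge0$ such that $V(t\delta)/V(\delta)\to t^\lambda$ for each $t>0$, and

$$V(t\delta)\le Ct^\lambda V(\delta)\qquad(t\ge1,\ \delta\le\delta_0).\tag{3}$$

For a polynomial $\psi$, the integral $\pi_\delta(\psi)$ is bounded and definable in $\delta\le\delta_0$, so it converges as $\delta\to0$. Thus $\pi_\delta$ has a weak limit $\mu$, carried by $M$. Since $a$ is bounded above and below on $B_{\delta_0}$, the support of $\mu$ is the set of dominant points.

For continuous $\psi\ge0$ put

$$S_N(\psi)=\frac1{N^dV(1/N)}\sum_{f\in B_{\delta_0}\cap N^{-1}\mathbb Z^d}\psi\, a\,e^{-N\varphi},\qquad I_N(\psi)=\frac1{V(1/N)}\int_F\psi\, a\,e^{-N\varphi}df.$$

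A superscript $T$ will indicate restriction of the sum or integral to $B_{T/N}$. By (3) and dominated convergence,

$$I_N(\psi)=\int_0^\infty e^{-t}\,\frac{V(t/N)}{V(1/N)}\,\pi_{t/N}(\psi)\,dt\ \to\ \Gamma(\lambda+1)\,\mu(\psi).\tag{4}$$

Similarly $I_N(1)-I_N^T(1)\le C\int_T^\infty t^\lambda e^{-t}dt$ for $T\ge1$.

Within distance $1/N$ of each histogram in $B_{\delta_0}$ lies a ball in $F$ of radius $c_0/N$. These balls have bounded overlap. Conversely, by (A2), each point of $B_{\delta_0/2}$ is within $C/N$ of a histogram in $B_{\delta_0}$. The weight $ae^{-N\varphi}$ changes by a bounded factor over such distances, and the integral outside $B_{\delta_0/2}$ is exponentially small. Therefore

$$C^{-1}I_N(\psi)-o(1)\le S_N(\psi)\le CI_N(\psi)+o(1),\tag{5}$$

with $C$ independent of $\psi$. The same balls give $S_N(1)-S_N^T(1)\le C\,[I_N(1)-I_N^{T-C}(1)]$, so

$$\lim_{T\to\infty}\limsup_{N\to\infty}\,[S_N(1)-S_N^T(1)]=0.\tag{6}$$

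By Stirling's formula, a histogram $f\in B_{\delta_0}$ belongs to $(2\pi N)^{-d/2}a(f)e^{NH(f)}(1+O(1/N))$ sequences. All other histograms in $F$ account for at most $(N+1)^me^{N(H^*-\delta_0)}$ sequences. Hence

$$|\mathcal X_N|\,\nu_N(\psi)=(N/2\pi)^{d/2}V(1/N)e^{NH^*}\,[S_N(\psi)+o(1)].\tag{7}$$

Equations (4), (5) and (7) give the bounds in (a). If $\mu$ is a point mass, every limit point $\omega$ equals it. Otherwise every $\omega$ is carried by $M$ and is not a point mass. Its mean then has entropy greater than $H^*$, by strict concavity. Weak compactness completes the proof of (a).

We need one more consequence of (A2). Given $T,r>0$, there are $T',C$ such that, for all large real $N$ and all Borel sets $E$,

$$\operatorname{vol}\big((B_{T/N})^{r/N}\cap E\big)\le C\,V(1/N)\,\pi_{T'/N}\big(E^{(r+1)/N}\big).\tag{8}$$

Indeed, within distance $(r+1)/N$ of each point of the set on the left lies a ball of radius $c_0/N$ contained in $B_{T'/N}\cap E^{(r+1)/N}$. Apply Fubini's theorem to the pairs of points, one from each of these two sets, at distance at most $(r+1)/N$. Then use (3).

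*Step 2: Counting in thin sets.* The next lemma says that a lattice sum is close to its integral unless its support concentrates in a slab with a short integer normal.

**Lemma 1:** *Consider a uniformly bounded subanalytic family of functions $w\ge0$ on $\mathbb R^k$, $k\ge1$, with each set $A=\{w>0\}$ bounded. For every $\epsilon>0$ there is a $K$ such that all members of the family satisfy*

$$\Big|\sum_{y\in\mathbb Z^k}w(y)-\int w\Big|\le\epsilon\operatorname{vol}(A^1)+K\max_{\substack{\xi\in\mathbb Z^k\\0<|\xi|\le K}}\ \sup_t\operatorname{vol}\big(A^1\cap\{|\xi\cdot y-t|\le1\}\big).$$

*Proof of Lemma 1:* By integrating over level sets, we may assume that $w=1_A$. For $0<\eta<1/2$, let $A_+=A^\eta$ and $A_-=\{y:\{y\}^\eta\subset A\}$. Let $\rho$ be a smooth probability density supported in the ball of radius $\eta$ about $0$. Then

$$1_{A_-}*\rho\le1_A\le1_{A_+}*\rho.$$

The set $A_+\setminus A_-$ lies in $(\partial A)^\eta$, which meets at most $C\operatorname{vol}(A^1)$ lattice cubes. By (F3) we can fix $\eta$, for the whole family, so that $\operatorname{vol}(A_+\setminus A_-)\le\frac\epsilon2\operatorname{vol}(A^1)$.

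Poisson summation gives

$$\sum_{y\in\mathbb Z^k}(1_{A_\pm}*\rho)(y)=\operatorname{vol}(A_\pm)+\sum_{\xi\ne0}\widehat{1_{A_\pm}}(\xi)\,\hat\rho(\xi).$$

Since $\hat\rho$ decreases rapidly, the terms with $|\xi|$ beyond a fixed bound contribute at most $\frac\epsilon2\operatorname{vol}(A^1)$.

For each remaining $\xi$ we have $\widehat{1_{A_\pm}}(\xi)=\int q(t)e^{-2\pi it}dt$, where $q$ is the density of the image of Lebesgue measure on $A_\pm$ under $y\mapsto\xi\cdot y$. By (F1) and (F2), $q$ has a bounded number of monotone pieces. If $q_0$ is one piece, extended by zero, then

$$\Big|\int q_0(t)e^{-2\pi it}dt\Big|\le\frac12\int|q_0(t)-q_0(t+\tfrac12)|\,dt\le\sup_t\int_t^{t+1/2}q.$$

The last quantity is at most the slab volume in the statement. Summing over the pieces and over $\xi$ proves the lemma. ∎

*Step 3: Locating the concentration.* A *flat* is a nonempty affine subspace. It is *rational* if its direction space is spanned by integer vectors; its position is arbitrary.

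**Lemma 2:** *There is a finite family $\mathcal L$ of rational flats, including $\mathbb R^d$, such that every rational hyperplane containing a member of $\mathcal L$ is resonant, and the following holds. Let $U_k$ be the union of the members of dimension less than $k$. For $1\le k\le d$, every rational linear subspace $D$ of dimension $k-1$, and every $r>0$,*

$$\lim_{R\to\infty}\limsup_{\delta\to0}\ \sup_x\ \pi_\delta\big((x+D)^{r\delta}\setminus U_k^{R\delta}\big)=0.\tag{9}$$

*Proof of Lemma 2:* For a flat $L$ and a finite, possibly empty, union $U$ of flats, put

$$\gamma(L,U)=\lim_{r\to\infty}\lim_{R\to\infty}\lim_{\delta\to0}\pi_\delta(L^{r\delta}\setminus U^{R\delta}).$$

The inner limit exists by (F1) and (F2), and the other two by monotonicity. Parametrize flats by their orthogonal projection matrices and their points nearest to the origin. Then $\gamma(\cdot,U)$ is definable.

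We define *essential* flats by induction on the dimension, proving at each stage that there are finitely many. Let $E(L)$ be the union of the essential flats properly contained in $L$. Call $L$ essential if $\gamma(L,E(L))>0$. Whether or not $L$ is essential,

$$\gamma(L,U)=0\quad\text{if $U$ contains all essential flats contained in $L$.}\tag{10}$$

Let $L\ne L'$ have the same dimension $k$. If they are disjoint, they are a positive distance apart. Otherwise $L^{r\delta}\cap(L')^{r\delta}\subset(L\cap L')^{Cr\delta}$, and $\gamma(L\cap L',E(L))=0$ by (10). So, for each $r$, the sets $L^{r\delta}\setminus E(L)^{R\delta}$ belonging to distinct $k$-dimensional flats overlap in measure tending to zero, as $\delta\to0$ and then $R\to\infty$.

It follows that $\sum\gamma(L,E(L))\le1$ over any finite collection of such flats. The essential flats of dimension $k$ thus form a countable set. This set is definable, because there are finitely many essential flats of lower dimension. By (F1) it is finite, and the induction is complete.

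Let $\mathcal L$ consist of $\mathbb R^d$ and, for each essential flat, the smallest rational flat containing it. A rational hyperplane containing an essential flat is resonant. By (10), $\gamma(L,U_k)=0$ for every fixed rational flat $L$ of dimension $k-1$. It remains to make this uniform over translates.

Suppose the limit in (9) exceeds some $\eta>0$. By (F1), for each $R$ there is a curve $x_R(\delta)\in D^\perp$, continuous for small $\delta$, with

$$\pi_\delta\big((x_R(\delta)+D)^{r\delta}\setminus U_k^{R\delta}\big)>\eta.$$

For $\delta/2\le\delta'\le\delta$ we have $B_{\delta'}\subset B_\delta$. Hence (3) gives $\pi_\delta((x_R(\delta')+D)^{r\delta})\ge c\eta$. At most $1/(c\eta)$ of these tubes can be pairwise disjoint. By continuity, $x_R([\delta/2,\delta])$ therefore has diameter at most $C\delta$, with $C$ independent of $R$.

Summing over dyadic intervals shows that $x_R(\delta)$ has a limit $x_R(0)$, and that $|x_R(\delta)-x_R(0)|\le2C\delta$. The flat $L_R=x_R(0)+D$ then satisfies

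$$\lim_{\delta\to0}\pi_\delta\big(L_R^{(r+2C)\delta}\setminus U_k^{R\delta}\big)\ge\eta.$$

These flats are parallel, so at most $1/\eta$ of them are distinct. One of them, say $L$, occurs for arbitrarily large $R$. Then $\gamma(L,U_k)\ge\eta$, a contradiction. ∎

*Step 4: Summing across the flats and integrating along them.* List $\mathcal L$ as $L_1,\dots,L_n=\mathbb R^d$, with dimensions $k_1\le\dots\le k_n$. For each $i$ choose a basis of $\mathbb Z^d$ whose first $k_i$ vectors span the direction of $L_i$. In the corresponding coordinates $(y,z)\in\mathbb R^{k_i}\times\mathbb R^{d-k_i}$ we have $L_i=\{z=\theta^{(i)}\}$. Each scalar equation here defines a resonant hyperplane. These are the hyperplanes of (b), and $\theta$ is the concatenation of the $\theta^{(i)}$.

Fix a monomial $\psi$ and $\epsilon>0$. By (6), choose $T$ so that $S_N(\psi)-S_N^T(\psi)$ and $I_N(\psi)-I_N^T(\psi)$ are at most $\epsilon$ for large $N$. For radii $R_i$ to be chosen, with $R_n=1$, the sets

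$$P_i=L_i^{R_i/N}\setminus\bigcup_{l<i}L_l^{R_l/N}$$

partition $\mathbb R^d$. Let $w_i(y,z)$ be the value of $\psi ae^{-N\varphi}1_{B_{T/N}\cap P_i}$ at the point with coordinates $(y,z)/N$. Then

$$S_N^T(\psi)=\frac1{N^dV(1/N)}\sum_i\ \sum_{z\in\mathbb Z^{d-k_i}}\ \sum_{y\in\mathbb Z^{k_i}}w_i(y,z).$$

Only those $z$ with $|z-N\theta^{(i)}|\le CR_i$ contribute. Their number has a bound $n_i\ge1$ that depends only on $R_i$.

We replace each sum over $y$ by an integral. If $k_i=0$, this changes nothing. Otherwise, the functions $w_i(\cdot,z)$ form one bounded subanalytic family, with real parameters $N,z,R_1,\dots,R_n$, since the exponential is used only on $[-T,0]$. The constants of Lemma 1 therefore do not depend on the radii.

Let $A=\{w_i(\cdot,z)>0\}$ and $R=\min_{l<i}R_l$. The set of points $(y,z')/N$ with $y\in A^1$ and $|z'-z|_\infty\le\frac12$ has volume $N^{-d}\operatorname{vol}(A^1)$. It lies in $(B_{T/N})^{C/N}$, at distance at least $(R-C)/N$ from $U_{k_i}$. Its part with $|\xi\cdot y-t|\le1$ lies within $C/N$ of a translate of

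$$D_\xi=\{\xi\cdot y=0,\ z=0\},$$

a rational subspace of dimension $k_i-1$. Apply Lemma 1 with tolerance $\epsilon_i$, and then (8). The error for one $z$, divided by $N^dV(1/N)$, is at most

$$C\epsilon_i+CK_i\max_{0<|\xi|\le K_i}\ \sup_x\ \pi_{T'/N}\big((x+D_\xi)^{C/N}\setminus U_{k_i}^{(R-C)/N}\big),\tag{11}$$

where $C$ and $T'$ do not depend on the radii. For $i=1$ the set $U_{k_i}$ is empty and $R$ plays no role.

Choose the constants in the order $i=n,n-1,\dots,1$. Once $R_i$ is fixed, take $\epsilon_i=\epsilon/(Cnn_i)$, which fixes $K_i$. By Lemma 2, the second term of (11) is below $\epsilon/(nn_i)$ for large $N$, provided all $R_l$ with $l<i$ are large enough. We impose this requirement on the later choices. The total error is at most $2\epsilon$, so

$$\limsup_{N\to\infty}|S_N(\psi)-\Lambda(N,N\theta)|\le3\epsilon,\tag{12}$$

where, for large real $N$ and $g=(g^{(i)})\in\mathbb R^s/\mathbb Z^s$,

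$$\Lambda(N,g)=\frac1{N^dV(1/N)}\sum_i\ \sum_{t\in\mathbb Z^{d-k_i}-g^{(i)}}\ \int w_i(y,N\theta^{(i)}+t)\,dy.$$

If no hyperplane is resonant, then $\mathcal L=\{\mathbb R^d\}$ and $\Lambda=I_N^T(\psi)$. Since $\epsilon$ is arbitrary, $S_N(\psi)-I_N(\psi)\to0$. Together with (4) and (7), this proves (c).

*Step 5: Passing to the limit.* Only bounded $t$ contribute to $\Lambda$, so $\Lambda$ is bounded, by (8). The group $G$ is a finite union of translates of a subtorus. Parametrize each translate affinely by a cube. On each cube $\Lambda(N,g)$ is definable, by (F2). Hence $\Lambda(g)=\lim_{N\to\infty}\Lambda(N,g)$ exists for every $g\in G$ and is definable. The finite threshold

$$N_0(g)=\inf\{N':|\Lambda(N,g)-\Lambda(g)|\le\epsilon\text{ for all real }N\ge N'\}$$

is definable as well. By (F1), both functions are continuous outside a closed Haar-null set $Z\subset G$, in which we include the images of the cube boundaries.

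Let $N\to\infty$ with $N\theta\to g\notin Z$. Eventually $N>N_0(N\theta)$, so (12) gives

$$\limsup|S_N(\psi)-\Lambda(g)|\le4\epsilon.$$

Let $G_0$ be the complement of the union of the sets $Z$, over all monomials $\psi$ and $\epsilon=1,\frac12,\frac13,\dots$. Note that $\theta$ depends on neither $\psi$ nor $\epsilon$. For $g\in G_0$, then, $S_N(\psi)$ has a limit $W_\psi(g)$, the same for all sequences with $N\theta\to g$.

On $G_0$ the function $W_\psi$ is a uniform limit of continuous functions. By (4) and (5), $W=W_1$ is bounded away from zero. By (7), every moment $\nu_N(\psi)$ tends to $W_\psi(g)/W(g)$. Since $\Delta$ is compact, this proves (b). Q.E.D.

For a smooth boundary we can identify the resonances and dispense with the exceptional phases. Suppose $F$ does not contain the uniform distribution and $M$ lies in the interior of $\Delta$. Suppose also that near each $p\in M$ we have $F=\{Q\ge0\}$, with $Q$ analytic and $\nabla Q(p)\ne0$. Then $F$ is regular, $p\in\partial F$, and

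$$v=\nabla\varphi(p)=\big(\log(p_i/p_m)\big)_{i\le d}$$

is an inward normal. Let $u=v\cdot(f-p)$, and let $y$ be the projection of $f-p$ on $v^\perp$. Locally $F=\{u\ge b(y)\}$, where $b$ is analytic and $b(y)=O(|y|^2)$.

Let $J$ be the Hessian of $\varphi$ at $p$ restricted to $v^\perp$, and let $K$ be the Hessian of $b$ at $0$. Then $J+K$ is positive semidefinite. Call $p$ *degenerate* if $J+K$ is singular. Finally, let $\sigma^2$ be the variance of $\log p_X$ when $X$ has law $p$.

**Theorem 2:** *Under these assumptions the following hold as $N\to\infty$ through all integers.*

*(a) If some maximizer is degenerate, then $\hat p_N\to\int f\,d\mu$.*

*(b) Otherwise $M$ is finite and*

$$\hat p_N=\frac{\sum_{p\in M}w_p(N)\,p}{\sum_{p\in M}w_p(N)}+o(1).$$

*If $v$ is not a multiple of an integer vector, then*

$$w_p(N)=\frac1\sigma\Big(\frac{\det J}{\det(J+K)}\Big)^{1/2}.\tag{13}$$

*If $v=h\xi$, with $h>0$ and $\xi$ a primitive integer vector, then*

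$$w_p(N)=\frac h\sigma\sum_{t\in h(\mathbb Z-N\xi\cdot p)}e^{-t}\Pr\big\{|Y|\le\rho\sqrt N,\ Nb(Y/\sqrt N)\le t\big\}.\tag{14}$$

*Here $Y$ is a centered Gaussian vector on $v^\perp$ with covariance $J^{-1}$, and $\rho>0$ is any sufficiently small constant.*

Formula (13) is the familiar curvature correction, as in [9]. For $b=0$ both formulas reduce to those of [8].

*Proof:* Let $L=\{\xi\cdot f=t\}$ be a hyperplane. We estimate the volume of $B_\delta\cap L^{r\delta}$ in a small neighborhood of a point $p\in M$. If $p\notin L$, this volume is zero for small $\delta$.

If $L$ is tangent to $\partial F$ at $p$, then $|u|\le C\delta$ on the set. Strong convexity gives $\varphi\ge u+c|f-p|^2$, so the volume is $O(\delta^{(d+1)/2})$.

If $L$ passes through $p$ and is not tangent, take $Q$ and $\xi\cdot f-t$ as two of a system of local coordinates. A translation by $\tau$ in the second coordinate preserves $F$. Since $\varphi\ge0$ on $F$,

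$$\varphi(f+\tau)\le\varphi(f+\tau)+\varphi(f-\tau)\le2\varphi(f)+C\tau^2.$$

The translates of our set with $|\tau|\le\sqrt\delta$ thus lie in $B_{C\delta}$, and at least $c\delta^{-1/2}$ of them are disjoint. By (3) the volume is $O(\sqrt\delta\,V(\delta))$.

Cover $M$ by finitely many such neighborhoods. We conclude that a resonant hyperplane must be tangent at a maximizer, and that there is none if $V(\delta)/\delta^{(d+1)/2}\to\infty$.

Near $p$, on $F$,

$$\varphi=(u-b(y))\big(1+O(|f-p|)\big)+\tfrac12\,y\cdot(J+K)y+O(|y|^3).\tag{15}$$

If $p$ is degenerate, $B_\delta$ contains a region of width $c\delta$ in $u-b(y)$, width $c\delta^{1/3}$ along a null vector of $J+K$, and width $c\delta^{1/2}$ in the other directions. So $V(\delta)\ge c\delta^{(d+1)/2-1/6}$, and Theorem 1(c) gives (a).

If no maximizer is degenerate, (15) shows that each is isolated in $M$, so $M$ is finite. Let $F_p$ be the intersection of $F$ with a small closed ball about $p$. It suffices to show that $w_p(N)$ is bounded away from $0$ and $\infty$, and that the number of sequences with histogram in $F_p$ is

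$$(2\pi N)^{-1/2}e^{NH^*}\,[w_p(N)+o(1)].\tag{16}$$

The full Hessian of $\varphi$ at $p$ has determinant $a(p)^2$. Its inverse is the covariance matrix of the indicators of the first $d$ letters. The formula for the determinant of a form restricted to $v^\perp$ therefore gives $a(p)=|v|\sqrt{\det J}/\sigma$.

In the case (13), $F_p$ has no resonant hyperplane, so Theorem 1(c) applies to it. Rescale $u-b(y)$ by $N$ and $y$ by $\sqrt N$. Then (15) and dominated convergence give

$$\int_{F_p}ae^{-N\varphi}df\sim\frac{a(p)}{|v|}\,\frac{(2\pi)^{(d-1)/2}}{N^{(d+1)/2}\sqrt{\det(J+K)}},$$

which yields (16).

In the case (14), the histograms lie on the planes $Nu=t$, with $t\in h(\mathbb Z-N\xi\cdot p)$. In the variable $y'=\sqrt N\,y$, each plane carries a translated lattice of mesh $O(N^{-1/2})$ and covolume $|\xi|N^{-(d-1)/2}$. For $|t|,|y'|\le T$ we have $N\varphi=t+\frac12y'\cdot Jy'+o(1)$ uniformly.

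By (F3), the Riemann sums over $\{|y'|\le T,\ Nb(y'/\sqrt N)\le t\}$ differ from the corresponding integrals by $o(1)$, uniformly in $|t|\le T$. Stirling's formula now gives (16) with both the count and (14) truncated to $|t|,|y'|\le T$.

The part omitted from the count is negligible as $T\to\infty$, by (15) and (6). The same holds for (14), because $t+\frac12y'\cdot Jy'\ge c(|t|+|y'|^2)$ on its range of integration when $\rho$ is small. This inequality also bounds $w_p(N)$ from above. A term with $1\le t\le1+h$ bounds it from below. Q.E.D.

We return to (2). For $\chi(t)=|t|$ only $p$ is dominant, so $\hat p_N\to p$ by Theorem 1(a). For $\chi(t)=2t^2$, formula (14) applies at both maximizers with $h=\log2$. With $Z$ standard normal it gives

$$\frac{w_{p'}(N)}{w_p(N)}\to\sum_{j\ge0}2^{-j-1}\Pr\{Z^2\le j+\tau\},$$

where $\tau=0$ along even $N$ and $\tau=\frac12$ along odd $N$. The two limits are about $0.39$ and $0.69$, so $\hat p_N$ does not converge.

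Condition (A2) cannot be omitted from Theorem 1(b). Consider the semialgebraic set

$$F=\big\{f_1-\tfrac12\ge|f_2-\tfrac14|^{1/2}\big\}\cup\big\{f_2-\tfrac12\ge|f_1-\tfrac14|^{1/2}+|f_1-\tfrac14|\big\},$$

which has cusps at its maximizers $p$ and $p'$. Let $N\equiv2\pmod4$ and $x=\sqrt{N/2}$. A histogram in the first part has $|f_2-\frac14|=l/(2N)$ with $l$ odd, and $Nf_1=N/2+j$ with $j\ge x\sqrt l$.

Since $N\varphi\ge j\log2$, the histograms with $l\ge3$ account for at most $(N+1)^3e^{NH^*}2^{-x\sqrt3}$ sequences. Those with $l=1$ account for at least $cN^{-1}e^{NH^*}2^{-x}$, so only they matter. For $l=1$, increasing $j$ by one multiplies the count by at most $\frac12+o(1)$, and by $\frac12+o(1)$ when $j=O(\sqrt N)$. The second part behaves in the same way, with $j\ge x+\frac12$. The ratio of the two counts is therefore

$$2^{\lceil x\rceil-\lceil x+1/2\rceil}+o(1).$$

The main term takes each of the values $1$ and $\frac12$ on arbitrarily long runs of $N\equiv2\pmod 4$.

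Suppose (b) held for some $\theta$. The closure of $\{N\theta:N\equiv2\pmod4\}$ has positive Haar measure in $G$, so it contains a point $g\in G_0$. The sequence returns to each neighborhood of $g$ with bounded gaps, and hence during runs of both kinds. Thus $\hat p_N$ would have two different limits along sequences with $N\theta\to g$, a contradiction.

## III. CONCLUSION

For regular constraint sets on a finite alphabet, the MDL distribution tends to an ME distribution exactly when there is a single dominant maximizer. When there are several, it stays away from $F$ and mixes them. If no hyperplane is resonant, the mixture is the limit of Jeffreys' prior conditioned on nearly maximal entropy. Otherwise it is governed by finitely many phases $N\theta_j$ modulo one, outside a null set of phases.

For smooth boundaries Theorem 2 covers every sample length. At corners we have only the bounds of Theorem 1(a) along the exceptional phases, and a description of the limits there remains open. Countably infinite alphabets are not treated here.
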